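# Minimax Rates for Dynamic Analysis of Integrated Beta: A Dichotomy in the ARMA Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oh, Kim and Wang model daily integrated betas as an ARMA$(p,q)$ process and estimate its parameters from $n$ days of $m$ noisy prices at rate $n^{-1/2}+m^{-1/4}$. We determine how far this rate can be improved when prices, volatility and beta are continuous Itô processes, under moment bounds and Hölder-$1/2$ conditions on drift and leverage. Suppose that the noise is a linear process in martingale differences, to which beta and the drift may react. For $p\le q$ the rate is then minimax: parameters at distance of order $m^{-1/4}$ can generate exactly the same law of all observed prices. For $p>q$ the minimax rate is $n^{-1/2}+m^{-1/2}$, which is also the minimax rate for the autoregressive coefficients at all orders. A dichotomy persists under exogenous noise with finite memory. There the minimax rate for $p\le q$ is $n^{-1/2}+n^{-1/8}m^{-1/4}+m^{-1/2}$, so root-$n$ estimation requires $n=O(m^{2/3})$, whereas $n=O(m)$ suffices for $p>q$.

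**Key words and phrases:** high-frequency data, measurement error, minimax lower bound, partial identification, time-varying beta.

**JEL classification:** C14, C22, C58

## 1 Introduction

The market beta of an asset moves within and across days, and high-frequency prices allow its daily integral to be estimated. Jacod and Rosenbaum (2013) treat such nonlinear volatility functionals without microstructure noise, and Chen (2018) allows serially uncorrelated noise. Oh, Kim and Wang (2023), henceforth OKW, allow dependent noise. They also propose an ARMA$(p,q)$ model for daily integrated betas, the dynamic realized beta (DR Beta) model. With $n$ days and $m$ observations per day, their parameter estimator converges at rate $n^{-1/2}+m^{-1/4}$ and is asymptotically normal if $n^2/m\to0$. Kim and Wang (2016) obtain a rate of the same form for volatility dynamics. The term $m^{-1/4}$ is optimal for a single day (Gloter and Jacod, 2001), but this gives no lower bound for a parameter shared by many days.

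Earlier work on realized measures over long spans either gives growth conditions under which their errors are negligible (Corradi and Distaso, 2006) or imposes structure on those errors. Hansen and Lunde (2014) estimate persistence by instrumental variables. Bolko et al. (2023) correct moment conditions for errors that are centered given the volatility path. Meddahi (2002) shows that leverage can correlate the error with its target. For a single series observed with error, order conditions for identification are classical (Maravall, 1979; Morley, Nelson and Zivot, 2003). None of these results limits what can be learned from the whole intraday record.

In this paper we prove such limits and attain them. We consider continuous Itô models with moment bounds and regular leverage, and noise that is linear in martingale differences. When the drift is Hölder-$1/2$, the minimax risk is of order $n^{-1/2}$ plus the following term.

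| | All parameters, $p\le q$ | All parameters for $p>q$, or AR coefficients at any orders |
|---|---|---|
| Coefficients may react to past noise | $m^{-1/4}$ | $m^{-1/2}$ |
| Exogenous noise with finite memory | $n^{-1/8}m^{-1/4}+m^{-1/2}$ | at most $m^{-1/2}$ |

The slow case includes ARMA$(1,1)$, which OKW select for all fifty of their stocks. The lower bound in the second row holds under their own conditions on prices, beta and noise.

The cause is feedback. The afternoon beta can respond to the sampling error in the morning's realized covariance, and this moves the parameter in one particular direction while leaving little or no trace in the data. That direction stays inside the model exactly when $p\le q$. When $p>q$, one additional nuisance parameter removes its effect.

Our first construction hides a Gaussian signal and subtracts its posterior mean, a device reminiscent of Kyle (1985). Our second uses the non-uniqueness of state-space realizations (Lindquist and Picci, 1979). The estimators build on pre-averaging (Jacod et al., 2009), products of nested returns (Zhou, 1996), higher-order expansion around a pilot (Robins et al., 2008), and the criterion of Whittle (1953).

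Section 2 gives the model, the minimax theorems and the least favorable examples. Section 3 constructs the estimators, and Section 4 concludes. The Appendix contains all proofs.

## 2 Minimax rates for the DR Beta model

### 2.1 Model setup

We write $|\cdot|$ for the Euclidean or Frobenius norm, identifying polynomials with their coefficients, and $\|\cdot\|_r$ for the $L^r$ norm. Fix $\varsigma\in[0,1/2]$ and constants $L_0,L_1,\ldots\ge1$. Bounds involving $L_r$ are required for every $r\in\mathbb N$.

Let $B$ and $W$ be independent Brownian motions for a filtration $(\mathcal F_t)_{t\in\mathbb R}$. For $t\ge0$, the efficient log prices $X=(X_1,X_2)^\top$ of the market and the asset satisfy

$$
dX_{1,t}=\mu_{1,t}\,dt+\sigma_t\,dB_t,\qquad dX_{2,t}=\mu_{2,t}\,dt+\beta_t\sigma_t\,dB_t+v_t\,dW_t .
$$

We observe $Y_j=X_{j/m}+\epsilon_j$ for $0\le j\le nm$. The integrated beta of day $i$ is $I\beta_i=\int_{i-1}^i\beta_t\,dt$.

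**Assumption 1.**

(a) $\sigma^2$ and $\beta$ are continuous Itô processes. At every time, their drift and diffusion coefficients and the progressively measurable processes $\beta,\sigma,\sigma^{-1},v,\mu$ have $L^r$ norm at most $L_r$.

(b) With $\lambda_t=d\langle\sigma^2,X\rangle_t/dt$,
$$
\|\lambda_t-\lambda_s\|_r\le L_r|t-s|^{1/2},\qquad \|\mu_t-\mu_s\|_r\le L_r(|t-s|+1/m)^{\varsigma}.
$$

**Assumption 2.** We have $\epsilon_j=\sum_{l\ge0}\Psi_l\chi_{j-l}$ for deterministic matrices with $|\Psi_l|\le L_0(1+l)^{-2}$. Each $\chi_j$ is $\mathcal F_{j/m}$-measurable, with $\mathbb E[\chi_j\mid\mathcal F_{(j/m)-}]=0$ and $\|\chi_j\|_r\le L_r$.

Fix $p\ge1$ and $q\ge0$. For $\theta=(\omega,\alpha,\gamma)\in\mathbb R^{1+p+q}$, put
$$
A(z)=1-\sum_{l=1}^p\alpha_lz^l,\quad G(z)=1+\sum_{l=1}^q\gamma_lz^l,\quad \frac{G(z)}{A(z)}=\sum_{l\ge0}\pi_lz^l,\quad\bar\beta=\frac{\omega}{A(1)} .
$$
The parameter space $\Theta$ is compact with nonempty interior. On $\Theta$ we require that $\alpha_p\ne0$, and that $A$ and $G$ have no common zero and no zero in the closed unit disc.

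**Assumption 3.** For some $\theta\in\Theta$, $I\beta_i=\bar\beta+\sum_{l\ge0}\pi_lD_{i-l}$. The $D_i$ are $(\mathcal F_i)$-martingale differences with $\|D_i\|_r\le L_r$ and $\mathbb E[D_i^2\mid\mathcal F_{i-1}]\ge1/L_0$.

**Definition 1.** The class $\mathcal P$ consists of all models satisfying Assumptions 1–3. Its subclass $\mathcal P^{\rm ex}$ consists of those in which $\Psi_l=0$ for $l>L_0$ and the $\chi_j$ are independent and centered given the entire paths of $X$ and $\beta$.

**Remark 1.** Assumption 3 is the DR Beta model. Assumption 2 permits heteroskedastic, autocorrelated noise, although it differs from the mixing condition of OKW. In $\mathcal P$, beta may depend on past traded prices, as it does in realized beta GARCH models (Hansen, Lunde and Voev, 2014). OKW's noise assumption excludes this, but their parameter rate relies only on a daily proxy with $L^2$ error $O(m^{-1/4})$. Proposition 3 provides such a proxy throughout $\mathcal P$.

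Constants $c,C,m_0$ and those implied by $\asymp$ depend only on $\Theta$, $\varsigma$ and $(L_r)$. We assume throughout that $n\ge2$ and $m\ge m_0$. We also assume that each $L_r$ exceeds a threshold depending only on $r$ and $\Theta$, so that the classes contain our examples.

### 2.2 Main results

Let $\mathfrak R(\theta,\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta|$, where the infimum is over all functions of the observations. Define the other risks likewise, and put
$$
\rho_m=m^{-1/4-\varsigma/2}.
$$

**Theorem 1.** *We have*
$$
\mathfrak R(\theta,\mathcal P)\asymp\begin{cases}n^{-1/2}+m^{-1/4},&p\le q,\\ n^{-1/2}+\rho_m,&p>q.\end{cases}
$$
*For all orders, $\mathfrak R(\alpha,\mathcal P)\asymp n^{-1/2}+\rho_m$.*

**Theorem 2.** *If $p\le q$, then*
$$
\mathfrak R(\theta,\mathcal P^{\rm ex})\asymp n^{-1/2}+n^{-1/8}m^{-1/4}+m^{-1/2}.
$$
*The lower bound holds even if it is known that $\mu=0$, $\sigma=v=1$, and the noise is i.i.d. standard Gaussian and independent of $(X,\beta)$.*

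Take $\varsigma=1/2$. By Theorem 1, root-$n$ estimation of $\theta$ over $\mathcal P$ is possible exactly when $n=O(m^{1/2})$ if $p\le q$, and exactly when $n=O(m)$ if $p>q$. By Theorem 2, exogeneity moves the first boundary to $n=O(m^{2/3})$ and no further. These statements concern uniform performance: the least favorable models depend on the sample sizes.

### 2.3 Least favorable models

The slow direction is the curve
$$
G_t=\frac{G+tA}{1+t},\qquad A\text{ and }\omega\text{ fixed}.\tag{2.1}
$$
For small $t\ne0$, the degree of $G_t$ is at most $q$ if and only if $p\le q$.

Let $B,W,Z$ be independent two-sided Brownian motions, and let the $\epsilon_j$ be i.i.d. $N(0,I_2)$ and independent of them. The Brownian increments and the noise generate the filtration. Take $\mu=0$, $\sigma=v=1$ and $X_0=0$. Let $\psi$ be smooth and supported in $[0.2,0.4]$, with $\int\psi=1$, and put $\xi_i=\sqrt{10}\,(Z_{i-0.9}-Z_{i-1})$.

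Fix an interior point $\theta$ of $\Theta$ and a small $\eta\ge0$. Given variables $\hat\xi_i$ known at time $i-1/2$, define models $P_+$ and $P_-$ by $S_i=\pm(\xi_i-\hat\xi_i)$ and
$$
\beta_{i-1+t}=\bar\beta+\eta\xi_i\psi(t)+\Big(\sum_{l\ge0}\pi_lS_{i-l}-\eta\hat\xi_i\Big)\psi(t-0.4),\qquad 0\le t\le1.\tag{2.2}
$$
Integration gives $I\beta_i=\bar\beta+\sum_{l\ge0}\pi_lS_{i-l}\pm\eta S_i$. If the $S_i$ are martingale differences, this is exactly a DR Beta model, with polynomials $(A,G_{\pm\eta})$ and innovations $(1\pm\eta)S_i$. Since $A\ne G$, the parameters are separated by
$$
|G_\eta-G_{-\eta}|=\frac{2\eta|A-G|}{1-\eta^2}\asymp\eta.\tag{2.3}
$$

**Proposition 1.** *Let $p\le q$.*

*(a) For $\eta=m^{-1/4}$, the $\hat\xi_i$ can be chosen so that $P_\pm\in\mathcal P$ and $(Y_j)_{j\ge0}$ has the same law under both models.*

*(b) For $m^{-1/2}\le\eta\le m^{-1/4}$, they can be chosen as functions of $(B,W,Z)$ so that $P_\pm\in\mathcal P^{\rm ex}$ and the Kullback–Leibler divergence between the laws of the data is at most $Cnm^2\eta^8$. For $\eta=m^{-1/2}$ these laws coincide.*

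**Remark 2.** In (b), beta is continuously differentiable and its derivative has bounded moments of all orders. These models satisfy Assumptions 1, 2 and 4 of OKW, with bounds free of $n$ and $m$.

Other directions are hidden at the finer scale $\rho_m$ by a different mechanism, in which the asset's drift imitates a change in beta.

**Proposition 2.** *For any orders and any $\theta^0,\theta^1\in\Theta$ with $|\theta^0-\theta^1|\le\rho_m$, there are two models in $\mathcal P$ with these parameters and the same law of $(Y_j)_{j\ge0}$.*

## 3 Rate-optimal estimation

### 3.1 An integrated beta estimator with small conditional bias

The first observed day serves only to start a pilot estimate. In this section and Appendix B we call it day $0$ and let $n$ count the remaining days. This changes no rate. Intervals are open on the left and closed on the right.

Let $\Sigma_t=(\sigma_t^2,\beta_t\sigma_t^2)^\top$. Cut an interval of length at least $8/m$, called a *cell*, into eight equal parts. Let $\bar Y_a$ and $\bar t_a$ be the averages of the observations and observation times in part $a$. The cell's estimate of $\Sigma$ is
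$$
\frac{(\bar Y_{1,8}-\bar Y_{1,2})(\bar Y_6-\bar Y_4)}{\bar t_6-\bar t_4}.\tag{3.1}
$$
For an interval $J$ and $8/m\le\ell\le|J|$, let $\hat\Sigma(J,\ell)$ be the average of (3.1) over a partition of $J$ into $\lfloor|J|/\ell\rfloor$ equal cells.

Divide each day into *windows* of length $\delta=1/\lfloor m^{1/4}\rfloor$, numbered consecutively across days. For window $u$, let $\tilde\Sigma=\hat\Sigma(\text{window }u-1,m^{-1/2})$ and define
$$
w=\frac1{\max(\tilde\Sigma_1,\delta)},\quad\tilde\beta=w\tilde\Sigma_2,\quad R(x)=w(x_2-\tilde\beta x_1),\quad Q(x)=1-wx_1 .
$$
Since $R(\Sigma_t)=(\beta_t-\tilde\beta)\{1-Q(\Sigma_t)\}$,
$$
\beta_t=\tilde\beta+\sum_{j=1}^3R(\Sigma_t)Q(\Sigma_t)^{j-1}+(\beta_t-\tilde\beta)Q(\Sigma_t)^3.\tag{3.2}
$$
We estimate the factors in the sum on disjoint intervals. Divide the window into $\lfloor\delta/b\rfloor$ equal *blocks* $J$, and each block into thirds $J_1,J_2,J_3$. The estimator of $I_u=\int_{\text{window }u}\beta_t\,dt$ is
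$$
\sum_J|J|\Big\{\tilde\beta+\sum_{j=1}^3T_j(J)\Big\},\qquad T_j(J)=R\big(\hat\Sigma(J_1,\ell_j)\big)\prod_{l=2}^jQ\big(\hat\Sigma(J_l,\ell_j)\big).\tag{3.3}
$$
Write $\tilde I_u$ for (3.3) with $b=3m^{-1/2}$ and $\ell_j=m^{-1/2}$. Let $\widetilde{I\beta}_i$ be its sum over day $i$.

**Proposition 3.** *Uniformly over $\mathcal P$ and $i$, for every $r$,*
$$
\|\widetilde{I\beta}_i-I\beta_i\|_r\le C_rm^{-1/4},\qquad\big\|\mathbb E[\widetilde{I\beta}_i-I\beta_i\mid\mathcal F_{i-1}]\big\|_r\le C_r\rho_m .
$$

Thus the error is a martingale difference up to $O(\rho_m)$. It may still be correlated with the innovation $D_i$ of the same day.

### 3.2 Parametric estimation

Let $\mathcal S=\{(A,G_t):\theta\in\Theta,\ |t|\le t_0\}$, where $0<t_0\le1/2$ is so small that no $G_t$ vanishes in the closed unit disc. Let $a_k(A,G)$ be the Fourier coefficients of $|A/G|^2$ on the unit circle. Given estimates $\hat\beta$ of $\bar\beta$ and $\hat P_{ii'}$ of $I\beta_iI\beta_{i'}$, put
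$$
\hat g_k=\frac1n\sum_{i=1}^{n-k}\hat P_{i,i+k}-\hat\beta^2,\qquad(\hat A,\hat G^*)\in\mathop{\rm argmin}_{(A,G)\in\mathcal S}\sum_{|k|<n}a_k(A,G)\,\hat g_{|k|}.\tag{3.4}
$$
If $p\le q$, take $\hat G=\hat G^*$. If $p>q$, take $\hat G=(\hat G^*-\hat\kappa\hat A)/(1-\hat\kappa)$, where $\hat\kappa$ is the ratio of the coefficients of $z^p$ in $\hat G^*$ and $\hat A$. Finally set $\hat\omega=\hat A(1)\hat\beta$.

Our first estimator, $\hat\theta$, uses $\hat\beta=n^{-1}\sum_i\widetilde{I\beta}_i$ and $\hat P_{ii'}=\widetilde{I\beta}_i\widetilde{I\beta}_{i'}$.

With exogenous noise, shorter cells are preferable. They reduce the price-driven error, to which beta can react, while the added noise averages out over days. Let $\hat I_u$ be (3.3) with
$$
b=\max\{n^{-1/8}m^{-1/4},(8L_0/m)^{1/2}\},\qquad\ell_j=b^{1+1/j}.\tag{3.5}
$$
Let $\varpi(l)$ equal $0$ for $|l|\le1$, $5/2$ for $|l|=2$, and $1$ otherwise. Our second estimator, $\hat\theta^{\rm ex}$, uses $\hat\beta=n^{-1}\sum_u\hat I_u$ and
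$$
\hat P_{ii'}=\sum_{u\in\text{day }i}\ \sum_{u'\in\text{day }i'}\varpi(u-u')\big(\hat I_u\tilde I_{u'}+\tilde I_u\hat I_{u'}-\tilde I_u\tilde I_{u'}\big).\tag{3.6}
$$

**Proposition 4.**

*(a) Uniformly over $\mathcal P$, $\mathbb E|\hat\alpha-\alpha|\le C(n^{-1/2}+\rho_m)$. The same bound holds for $\mathbb E|\hat\theta-\theta|$ if $p>q$. If $p\le q$, then $\mathbb E|\hat\theta-\theta|\le C(n^{-1/2}+m^{-1/4})$.*

*(b) Uniformly over $\mathcal P^{\rm ex}$, $\mathbb E|\hat\theta^{\rm ex}-\theta|\le C(n^{-1/2}+n^{-1/8}m^{-1/4}+m^{-1/2})$.*

The proof of (a) shows that $(\hat A,\hat G^*)$ lies within expected distance $O(n^{-1/2}+\rho_m)$ of the curve (2.1) through the true parameter. In this sense there is only one slow direction.

## 4 Conclusion

For continuous models in which the coefficients may react to traded prices, the rate $n^{-1/2}+m^{-1/4}$ is optimal when $p\le q$. If the drift has any positive Hölder regularity, it is improvable when $p>q$, and for the autoregressive coefficients at all orders. For $p\le q$, exogenous noise with finite memory improves the term $m^{-1/4}$ by exactly $n^{-1/8}$, down to a floor of $m^{-1/2}$.

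The lower bounds carry over to any larger class. Our upper bounds do not cover jumps or general mixing noise. We have not determined the exact rate over $\mathcal P^{\rm ex}$ for $\alpha$, or for $\theta$ when $p>q$.

# Appendix

We write $U=O_*(x)$ if $\|U\|_r\le C_rx$ for every $r$, uniformly in the model and all indices. Such bounds multiply, by Hölder's inequality, and are preserved by conditional expectation. Burkholder's inequality shows that a sum of $k$ martingale differences, each $O_*(x)$, is $O_*(x\sqrt k)$. We abbreviate $\mathbb E[\,\cdot\mid\mathcal F_s]$ to $\mathbb E_s$.

## A Proofs of the lower bounds

For covariance matrices $\Gamma_1,\Gamma_2\ge aI$, the two divergences between $N(0,\Gamma_1)$ and $N(0,\Gamma_2)$ sum to $\frac12\operatorname{tr}\{\Gamma_2^{-1}(\Gamma_1-\Gamma_2)\Gamma_1^{-1}(\Gamma_1-\Gamma_2)\}$. Hence
$$
\mathrm{KL}\big(N(0,\Gamma_1),N(0,\Gamma_2)\big)\le|\Gamma_1-\Gamma_2|^2/(2a^2).\tag{A.1}
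$$

### A.1 Proof of Proposition 1

We describe one day, dropping its index and measuring time and Brownian paths from its start. The construction is repeated on every day.

In each part we define a signal $\Xi$ such that $(\xi,\Xi)$ is jointly Gaussian given $B$, and take $\hat\xi=\mathbb E[\xi\mid B,\Xi]$. We verify that $\hat\xi$ is known by time $1/2$ and that
$$
\xi-\hat\xi\mid(B,\Xi)\sim N\big(0,(1+\Lambda)^{-1}\big),\qquad\mathbb E\Lambda\le C.\tag{A.2}
$$
It follows that $S$ is centered, independent of earlier days, and $O_*(1)$. Jensen's inequality gives $\mathbb ES^2\ge1/(1+C)$. The process (2.2) is adapted and smooth, and it and its derivative are $O_*(1)$. Since $p\le q$, both parameters lie in $\Theta$ for large $m$. Thus $P_\pm\in\mathcal P$. Moreover, the symmetry in (A.2) shows that $(B,\Xi,S)$ has the same law in both models.

**Part (a).** Put $M_t=\int_0^t\psi\,dB$ and $\Xi=\eta\xi\mathbf M+\mathbf N$, where
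$$
\mathbf M=\big((M_{j/m})_{1\le j\le m/2},\,M_{1/2}\big),\qquad\mathbf N=\big((W_{j/m}+\epsilon_{2,j})_{1\le j\le m/2},\,W_{1/2}\big).
$$
Gaussian conditioning gives the law in (A.2), with $\Lambda=\eta^2\mathbf M^\top\operatorname{Cov}(\mathbf N)^{-1}\mathbf M$. The mean $\hat\xi$ depends only on $(\mathbf M,\Xi)$, which is known by time $1/2$.

We have $\operatorname{Cov}(\mathbf N)=TT^*$ for the surjective map $T(\dot f,x)=((f_{j/m}+x_j)_j,f_{1/2})$, where $f_t=\int_0^t\dot f$. The minimum-norm formula therefore gives
$$
\Lambda\le\eta^2\Big\{\int_0^{1/2}\dot f_t^2\,dt+\sum_{j\le m/2}(M_{j/m}-f_{j/m})^2\Big\}
$$
whenever $f_{1/2}=M_{1/2}$. Let $f$ interpolate $M$ linearly on $\lceil\sqrt m\rceil$ equal subintervals of $[0,1/2]$. Both terms in braces have expectation $O(\sqrt m)$, which proves (A.2).

In either model,
$$
X_{2,t}-X_{2,0}=\bar\beta B_t+(\eta\xi M_t+W_t)+\Big(\sum_{l\ge0}\pi_lS_{i-l}-\eta\hat\xi\Big)\int_0^t\psi(s-0.4)\,dB_s.\tag{A.3}
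$$
Since $M$ is constant after time $1/2$, the observations are a function of the daily triples $(B,\Xi,S)$, the noise $\epsilon_1$, and the noise $\epsilon_2$ and increments of $W$ in the second half of each day. This function is the same in both models. The last three inputs are independent of the triples. The observed laws therefore coincide.

**Part (b).** Let $k=\lceil m\eta^2\rceil\le2m\eta^2$. Call an interval $((l-1)k/m,lk/m]$ *active* if it meets $[0.2,0.4]$. For large $m$, the active intervals lie in $[0.1,0.5]$.

Let $(f_a)$ be an orthonormal basis for the span of the functions $\mathbf 1_J$ and $\psi\mathbf 1_J$ with $J$ active. It has at most $2m/k$ elements. Decompose
$$
B=B^{\rm out}+B^{\rm lo}+B^{\rm hi},\qquad\dot B^{\rm lo}=\sum_af_a\int f_a\,dB,
$$
where $B^{\rm out}$ collects the increments outside the active intervals. The three processes are independent, being orthogonal projections of white noise.

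Put $M^{\rm hi}_t=\int_0^t\psi\,dB^{\rm hi}$. By the choice of span, $B^{\rm hi}$ and $M^{\rm hi}$ vanish outside the interiors of the active intervals. Their restrictions to different intervals are independent, and their variances are at most $Ck/m$.

Let $g=\psi\dot B^{\rm lo}$ and $\Xi_t=\eta\xi\int_0^tg_s\,ds+W_t$ for $t\le1$. The law in (A.2) holds with
$$
\Lambda=\eta^2\int g_t^2\,dt,\qquad\hat\xi=\frac{\eta\int g\,d\Xi}{1+\Lambda}.
$$
Here $\hat\xi$ is known by time $1/2$, and $\mathbb E\Lambda\le\eta^2\|\psi\|_\infty^2\,2m/k\le C$. No noise variable enters beta, so $P_\pm\in\mathcal P^{\rm ex}$.

Reveal to the statistician the collection $\mathcal R$ of the variables $(B^{\rm out},B^{\rm lo},\Xi,S)$ of all days. It has the same law in both models and is independent of $B^{\rm hi}$ and the noise. In $P_\pm$ it determines $\xi=\xi^\pm:=\hat\xi\pm S$.

By (A.3), the observations equal a function of $\mathcal R$, common to both models, plus
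$$
\big(B^{\rm hi}_{j/m},\ \bar\beta B^{\rm hi}_{j/m}+\eta\xi^\pm M^{\rm hi}_{j/m}\big)^\top+\epsilon_j .
$$
Given $\mathcal R$, these vectors are centered Gaussian and independent across days, with daily covariance matrix $\Gamma_\pm\ge I$. The difference $\Gamma_+-\Gamma_-$ has at most $4mk$ nonzero entries, each $O_*(\eta k/m)$. By data processing, the chain rule and (A.1), the divergence between the laws of the data is at most
$$
Cn\cdot mk\cdot(\eta k/m)^2\le Cnm^2\eta^8 .
$$
If $\eta=m^{-1/2}$, then $k=1$. Both $B^{\rm hi}$ and $M^{\rm hi}$ then vanish at every observation time, and the laws coincide. ∎

### A.2 Proof of Proposition 2

Use the same $B,W,Z,\epsilon,\psi$, and let $D_i=\operatorname{sign}\xi_i$. For $a=0,1$, let $I\beta^a_i$ be the ARMA process with parameter $\theta^a$ and these innovations, and set $\beta^a_{i-1+t}=I\beta_i^a\psi(t)$. These paths are bounded and known $0.1$ time units in advance. Their difference and its derivative are bounded by $C\rho_m$.

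In both models take an independent $X_0\sim N(0,m^{-1/2}I)$ and $dX_1=dB$. We condition on $(D_i)$ in the calculations below. All coefficients that we define are nevertheless adapted.

**Model 1** has $dX_2=\beta^1dB+dW$. Write $\int_j$ for the time integral over $[j/m,(j+1)/m]$. Starting from $\hat X_{-1}=0$ and $V_0=m^{-1/2}I$, its Kalman filter is
$$
\bar V_j=(V_j^{-1}+I)^{-1},\quad\hat X_j=\hat X_{j-1}+\bar V_j(Y_j-\hat X_{j-1}),\quad V_{j+1}=\bar V_j+\int_j\begin{pmatrix}1&\beta^1\\\beta^1&1+(\beta^1)^2\end{pmatrix}.\tag{A.4}
$$
Given the earlier observations, $Y_j\sim N(\hat X_{j-1},V_j+I)$.

The integral in (A.4) lies between $cI/m$ and $CI/m$. The recursion for $V_j$ preserves the matrix order. Comparison with the scalar maps $x\mapsto x/(1+x)+c/m$ and $x\mapsto x/(1+x)+C/m$ shows that the eigenvalues of $V_j$ and $\bar V_j$ are of exact order $m^{-1/2}$. Consequently $|V_j-\bar V_j|\le C/m$ and $|\bar V_{j+1}-\bar V_j|\le C/m$.

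**Model 0** computes $\hat X_j$ from its own observations by (A.4). On $[j/m,(j+1)/m)$ it has
$$
dX_2=ma_je_j\,dt+\beta^0dB+v_j\,dW,\qquad e_j=X_{1,j/m}-\hat X_{1,j},
$$
where
$$
a_j=\frac{\int_j(\beta^1-\beta^0)}{\bar V_{j,11}},\qquad v_j^2=1+m\Big[\int_j\{(\beta^1)^2-(\beta^0)^2\}-2a_j\bar V_{j,12}-a_j^2\bar V_{j,11}\Big].
$$
We have $|a_j|\le C\rho_mm^{-1/2}$, so $v_j^2=1+O(\rho_m)>0$.

Suppose that, in Model 0, $X_{j/m}$ is $N(\hat X_j,\bar V_j)$ given $Y_0,\dots,Y_j$. This holds for $j=0$. Then $X_{(j+1)/m}$ is conditionally Gaussian with mean $\hat X_j$ and covariance
$$
\begin{pmatrix}1&0\\a_j&1\end{pmatrix}\bar V_j\begin{pmatrix}1&a_j\\0&1\end{pmatrix}+\int_j\begin{pmatrix}1&\beta^0\\\beta^0&v_j^2+(\beta^0)^2\end{pmatrix}=V_{j+1}.
$$
Conditioning on $Y_{j+1}$ completes the induction. The predictive laws of the observations thus agree in the two models, and so do their joint laws.

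It remains to check the drift. We have $e_j=O_*(m^{-1/4})$, so the drift is $O_*(\rho_mm^{1/4})=O_*(1)$. Both $X_1$ and $\hat X_1$ have independent Gaussian increments with variance $O(1/m)$ per step, so $e_{j+k}-e_j=O_*(\sqrt{k/m})$. The bounds on $\bar V_j$ and $\beta^1-\beta^0$ give $m|a_{j+1}-a_j|\le C\rho_m$.

For $k\le\sqrt m$, the drift therefore changes over $k$ steps by $O_*(\rho_m\sqrt k+\rho_mkm^{-1/4})=O_*(\rho_m\sqrt k)$. For every $k$, its change is of order at most
$$
\rho_m\min(k,\sqrt m)^{1/2}=m^{-\varsigma/2}\min(k/\sqrt m,1)^{1/2}\le(k/m)^\varsigma .
$$
This verifies Assumption 1(b). ∎

### A.3 Lower bounds in Theorems 1 and 2

For two models with parameters $\theta,\theta'$, the triangle inequality and Pinsker's inequality give, for every estimator,
$$
\mathbb E|\hat\theta-\theta|+\mathbb E'|\hat\theta-\theta'|\ge|\theta-\theta'|\big(1-\sqrt{\mathrm{KL}/2}\big).\tag{A.5}
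$$
The same holds for $\alpha$.

Proposition 1(a) and (2.3) give the term $m^{-1/4}$. Proposition 2, applied to parameters differing in $\alpha_1$, gives the term $\rho_m$. Proposition 1(b), with $\eta=\max\{m^{-1/2},c(nm^2)^{-1/8}\}$ and $c$ small, gives the last two terms in Theorem 2.

For the term $n^{-1/2}$, use (2.2) with $\eta=0$ and $S_i=\xi_i$. Compare two interior parameters with the same $\bar\beta$ and $G$ whose values of $\alpha_1$ differ by $c_1n^{-1/2}$. In both models the data are the same function of the Gaussian vector $(I\beta_i)_{1\le i\le n}$ and variables independent of it.

The covariance matrices of this vector are bounded below, because the spectral densities are. Their entries at lag $k$ differ by at most $Cc_1n^{-1/2}\varrho^{k}$ for some $\varrho<1$. By (A.1), $\mathrm{KL}\le Cc_1^2$. Taking $c_1$ small and applying (A.5) finishes the proof. ∎

## B Proofs of the upper bounds

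The upper bounds in Theorems 1 and 2 are those of Proposition 4.

### B.1 Properties of the spot estimator

Let $\check\Sigma$ denote $\hat\Sigma$ computed from $X$ instead of $Y$.

**Lemma 1.** *Let $J=(s,s']$ and $8/m\le\ell\le|J|\le1$. Put $d=\check\Sigma(J,\ell)-\Sigma_s$. Then*
$$
d=O_*\big(\sqrt{\ell/|J|}+\sqrt{|J|}\big),\quad\mathbb E_sd=O_*(|J|+\ell^{1/2+\varsigma}),\quad\mathbb E_s[d(\sigma^2_{s'}-\sigma^2_s)]=O_*(|J|).
$$
*If $\ell=m^{-1/2}$, the same bounds hold with $\hat\Sigma$ in place of $\check\Sigma$.*

**Proof of Lemma 1.** We may take $\ell$ to be the actual cell length, which changes it by at most a factor of two. On a cell starting at $s_0$,
$$
\bar X_8-\bar X_2=\int K\,dX,\qquad\bar X_6-\bar X_4=\int H\,dX.
$$
Here $K$ and $H$ are deterministic, take values in $[0,1]$ and are supported in the cell. They satisfy $KH=H$ and $\int H=\bar t_6-\bar t_4\ge\ell/8$.

In the noisy case, split the filter in Assumption 2 at lag $m\ell/8$. Every shifted average of $\chi$ over a part of the cell is $O_*((m\ell)^{-1/2})=O_*(\ell^{1/2})$. The long lags thus contribute $O_*(\ell^{3/2})$ to $\bar\epsilon_a$. The short lags contribute the terminal value of an $O_*(\ell^{1/2})$ martingale that moves only by jumps, all in parts $a-1$ and $a$.

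In both cases, therefore,
$$
\bar Y_{1,8}-\bar Y_{1,2}=N+\int K\mu_1\,dt+O_*(\ell^{3/2}),\qquad\bar Y_6-\bar Y_4=N'+\int H\mu\,dt+O_*(\ell^{3/2}),
$$
where $N,N'$ are terminal values of $O_*(\ell^{1/2})$ martingales started at $s_0$. These have no common jumps, so $[N,N']=\int H\Sigma\,dt$. The statistic (3.1) equals
$$
\frac{\int H\Sigma\,dt}{\int H}+M+\mathsf r,\qquad M=\frac{NN'-[N,N']}{\int H}.
$$
We have $M=O_*(1)$, $\mathbb E_{s_0}M=0$ and $\mathsf r=O_*(\ell^{1/2})$. Replacing $\mu_t$ by $\mu_{s_0}$ centers the products of drift and martingale terms. Hence $\mathbb E_{s_0}\mathsf r=O_*(\ell^{1/2+\varsigma})$.

By Assumption 1(a), $\Sigma_t-\Sigma_s$ is $O_*(\sqrt{|J|})$ for $t\in J$, with conditional mean $O_*(|J|)$. Averaging over cells proves the first two bounds.

For the third, $d$ differs from the average of the $M$'s by $O_*(\sqrt{|J|})$, and the drift of $\sigma^2$ contributes $O_*(|J|)$ to its increment. It remains to bound the conditional mean of the covariation of $M$ with $\sigma^2$, which is
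$$
\frac{1}{\int H}\int\big(N_tH_t\lambda_t+N'_tK_t\lambda_{1,t}\big)\,dt .
$$
Replacing $\lambda_t$ by $\lambda_{s_0}$ centers this expression and changes it by $O_*(\ell)$. ∎

For $t$ in window $u$, Lemma 1 gives $\tilde\Sigma-\Sigma_t=O_*(\sqrt\delta)$. On the event $\{\tilde\Sigma_1\ge\sigma_t^2/2\}$ we have $w\le2\sigma_t^{-2}$. Its complement has probability $O(\delta^r)$ for every $r$, by Markov's inequality, and $w\le1/\delta$ always. Thus $w$ and $\tilde\beta$ are $O_*(1)$. The identities
$$
Q(\Sigma_t)=w\{\max(\tilde\Sigma_1,\delta)-\sigma_t^2\},\qquad\tilde\beta-\beta_t=w(\tilde\Sigma_2-\Sigma_{2,t})-\beta_tQ(\Sigma_t)
$$
now give
$$
Q(\Sigma_t),\ \tilde\beta-\beta_t,\ R(\Sigma_t)=O_*(\sqrt\delta).\tag{B.1}
$$
In particular, the remainder in (3.2) is $O_*(\delta^2)$, which is $O_*(b)$ for both choices of $b$.

### B.2 A key decomposition

For a block $J=(s_1,s_4]$ with thirds $J_l=(s_l,s_{l+1}]$, put
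$$
\zeta_J=\tilde\beta+\sum_{j=1}^3T_j(J)-\frac1{|J|}\int_J\beta_t\,dt.
$$
Define $\check T_j$ and $\check\zeta_J$ by using $\check\Sigma$ inside the block while keeping the noisy pilot. The last term of $\zeta_J$ differs from $\beta_{s_1}$ by an $O_*(\sqrt b)$ variable with conditional mean $O_*(b)$.

Let $F$ be $R$ or $Q$, let $k\in\{0,1,2\}$, and let $\Sigma^\circ$ be an estimator on $J_l$ with cell parameter $\ell_j$ covered by Lemma 1. Then
$$
\mathbb E_{s_l}\big[F(\Sigma^\circ)Q(\Sigma_{s_{l+1}})^k\big]=F(\Sigma_{s_l})Q(\Sigma_{s_l})^k+O_*\big(b+\ell_j^{1/2+\varsigma}\delta^{k/2}\big).\tag{B.2}
$$
Indeed, $F$ is affine with $\mathcal F_{s_l}$-measurable $O_*(1)$ coefficients. Also $Q(\Sigma_{s_{l+1}})=Q(\Sigma_{s_l})-w\Delta$, where $\Delta=\sigma^2_{s_{l+1}}-\sigma^2_{s_l}$. Expand the product. The quantities $\mathbb E_{s_l}\Delta$, $\Delta^2$ and $\mathbb E_{s_l}[d\Delta]$ are all $O_*(b)$. The only other error term is a multiple of $Q(\Sigma_{s_l})^k\mathbb E_{s_l}d$, which Lemma 1 and (B.1) bound.

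**Proof of Proposition 3.** With the tuning of $\tilde I_u$, all factors in $T_j$ are $O_*(1)$, so $\zeta_J=O_*(1)$. Apply (B.2) successively for $l=j,\dots,1$ with $k=j-l$. This gives
$$
\mathbb E_{s_1}T_j=R(\Sigma_{s_1})Q(\Sigma_{s_1})^{j-1}+O_*(\rho_m).
$$
By (3.2), $\mathbb E_{s_1}\zeta_J=O_*(\rho_m)$, which proves the second claim. The centered $\zeta_J$ are martingale differences. Over consecutive blocks of total length $x\le1$, therefore,
$$
\sum_J|J|\zeta_J=O_*(\sqrt{xb}+x\rho_m)=O_*(\sqrt x\,m^{-1/4}).\tag{B.3}
$$
Taking $x=1$ proves the first claim. ∎

Write $\mathbb E^*$ for expectation given the paths of $X$ and $\beta$.

**Lemma 2.** *Consider a model in $\mathcal P^{\rm ex}$ and the tuning (3.5), and put $\tau=m^{-1}b^{-3}$. Over consecutive blocks of total length $x\le1$,*
$$
\sum_J|J|\zeta_J=O_*(\sqrt x\,\tau),\qquad\mathbb E^*\sum_J|J|\zeta_J=O_*(\sqrt x\,b).
$$

**Proof of Lemma 2.** Put $z_j=b^{1/(2j)}$. Then $z_j^j=\sqrt b$ and $\sqrt{\ell_j}=\sqrt b\,z_j$. For $j\ge2$ we also have $\sqrt\delta\le Cz_j$.

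Lemma 1 gives $\check T_1-R(\Sigma_{s_1})=O_*(\sqrt b)$. For $j\ge2$, each factor of $\check T_j$ and of $R(\Sigma_{s_1})Q(\Sigma_{s_1})^{j-1}$ is $O_*(z_j)$. Hence $\check\zeta_J=O_*(\sqrt b)$.

Apply (B.2) backwards as before. The error at step $l$ is multiplied by $l-1$ earlier factors, so it contributes
$$
O_*\big(b+\sqrt{\ell_j}\,\delta^{(j-l)/2}z_j^{l-1}\big)=O_*(b+\sqrt b\,z_j^j)=O_*(b).
$$
Thus $\mathbb E_{s_1}\check\zeta_J=O_*(b)$, and Burkholder's inequality gives
$$
\sum_J|J|\check\zeta_J=O_*(\sqrt x\,b).\tag{B.4}
$$

Since $m\ell_j/8\ge L_0$, the four noise averages in a cell involve disjoint sets of $\chi$'s, all inside that cell. Given $(X,\beta)$, the difference $\hat\Sigma(J_l,\ell_j)-\check\Sigma(J_l,\ell_j)$ is therefore an average of order $b/\ell_j$ independent centered terms. Each is $O_*(\nu_j)$, where $\nu_j=1+(m\ell_j^2)^{-1}$, so the average is $O_*(\nu_jz_j)$.

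It follows that $T_j-\check T_j=O_*(\nu_j^j\sqrt b)$. Because $mb^2\ge1\ge mb^4$,
$$
\nu_j^j\le C\{1+m^{-1}b^{-4}(mb^2)^{1-j}\}\le Cm^{-1}b^{-4}.
$$
The factors of $T_j$ are affine in conditionally independent estimates. Hence $\zeta_J-\check\zeta_J$ is centered given $(X,\beta)$ and the $\chi$'s preceding $J$. Consequently $\sum_J|J|(\zeta_J-\check\zeta_J)$ is $O_*(\sqrt x\,\tau)$ and has $\mathbb E^*$-mean zero. Combine this with (B.4) and $b\le\tau$. ∎

### B.3 Proof of Proposition 4

Let $g_k(A,G)$ be the Fourier coefficients of $|G/A|^2$, and set $\hat g_k=0$ for $k\ge n$.

**Lemma 3.** *There is $\varrho<1$ such that, for every $(A_0,G_0)\in\mathcal S$ and $s>0$, the minimizer in (3.4) satisfies*
$$
|(\hat A,\hat G^*)-(A_0,G_0)|\le\frac Cs\sum_{k\ge0}\varrho^k\,|\hat g_k-s\,g_k(A_0,G_0)|.
$$

**Proof of Lemma 3.** For $(A,G)\in\mathcal S$, let $\mathsf d=|(A,G)-(A_0,G_0)|$ and $f=AG_0/(GA_0)$. Since $f$ is analytic on the closed disc and $f(0)=1$,
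$$
\sum_ka_k(A,G)g_k(A_0,G_0)=\|f\|^2=1+\|f-1\|^2\ge1+c|(A-A_0)G_0-(G-G_0)A_0|^2,
$$
where $\|\cdot\|$ is the normalized $L^2$ norm on the circle.

The linear map $(a,g)\mapsto aG_0-gA_0$ is injective on pairs with $a(0)=0$ and $\deg a\le p$. Indeed, if the image is zero, coprimality forces $A_0$ to divide $a$. Since $\deg A_0=p$ and $A_0(0)=1$, this gives $a=0$ and then $g=0$. By compactness of $\mathcal S$, the last display is at least $1+c\mathsf d^2$.

Cauchy's estimates on a fixed annulus around the circle give $|a_k(A,G)-a_k(A_0,G_0)|\le C\varrho^{|k|}\mathsf d$. Comparing the criterion at its minimizer and at $(A_0,G_0)$ yields
$$
cs\,\mathsf d^2\le C\mathsf d\sum_{k\ge0}\varrho^k|\hat g_k-s\,g_k(A_0,G_0)|,
$$
which proves the lemma. ∎

**Proof of Proposition 4(a).** By Proposition 3, $\widetilde{I\beta}_i=I\beta_i+e_i+O_*(\rho_m)$, where the $e_i=O_*(m^{-1/4})$ are $(\mathcal F_i)$-martingale differences. Put $s_n=n^{-1}\sum_{i=1}^nD_i^2$ and $c_n=n^{-1}\sum_{i=1}^nD_ie_i$.

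Insert the moving-average representation into (3.4). Sums of $D_i$ or $e_i$ are $O_*(\sqrt n)$. So are sums of $D_iD_{i'}$ or $D_ie_{i'}$ at a fixed nonzero lag, since they are martingales. Shifting the ends of a summation range by $l$ terms costs $O_*(l)$, and $e_ie_{i'}=O_*(m^{-1/2})$. Since $\pi_l$ decays geometrically, we obtain $\hat\beta-\bar\beta=O_*(n^{-1/2}+\rho_m)$ and
$$
\hat g_k=s_ng_k(A,G)+c_n(\pi_k+\mathbf 1_{\{k=0\}})+O_*(n^{-1/2}+k/n+\rho_m).\tag{B.5}
$$
This also holds trivially for $k\ge n$.

Let $t_n=c_n/s_n$. By Assumption 3 and $c_n=O_*(m^{-1/4})$, the event $\{s_n\ge1/(2L_0),\ |t_n|\le t_0\}$ fails with probability $O(n^{-1}+m^{-1/2})$. Since $\mathcal S$ is bounded, its complement contributes no more than this order to the risk of the estimated polynomials.

The identity $(1+t)G_t/A=G/A+t$ gives
$$
s_n(1+t_n)^2g_k(A,G_{t_n})=s_ng_k(A,G)+c_n(\pi_k+\mathbf 1_{\{k=0\}})+\frac{c_n^2}{s_n}\mathbf 1_{\{k=0\}} .
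$$
On the event above, the last term is $O_*(m^{-1/2})$. Lemma 3 and (B.5) then give
$$
(\hat A,\hat G^*)=(A,G_{t_n})+O_*(n^{-1/2}+\rho_m).
$$
This proves the bound for $\hat\alpha$, and the same bound follows for $\hat\omega$.

If $p\le q$, use $|G_{t_n}-G|\le C|t_n|=O_*(m^{-1/4})$. If $p>q$, the ratio of the coefficients of $z^p$ in $G_t$ and $A$ is $t/(1+t)$. The map defining $\hat G$ therefore sends $(A,G_t)$ to $G$ exactly. It is Lipschitz on $\mathcal S$ because $|\alpha_p|$ is bounded away from zero. ∎

**Proof of Proposition 4(b).** Say that a family $(x_u)$ has *size* $a$ if each $x_u$ is $O_*(a\sqrt\delta)$ and each daily sum is $O_*(a)$. Put $e=\hat I-I$ and $\tilde e=\tilde I-I$. By (B.3) and Lemma 2, the families $I$, $\tilde e$, $e$ and $\mathbb E^*e$ have sizes $1$, $\delta$, $\tau$ and $b$, respectively.

For fixed days $i,i'$, let $\langle x,y\rangle=\sum\varpi(u-u')x_uy_{u'}$, summed as in (3.6). This is the product of two daily sums plus $O(1/\delta)$ individual terms. It is thus $O_*(aa')$ for families of sizes $a$ and $a'$. Algebra gives
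$$
\hat P_{ii'}=\langle I,I\rangle+\langle e,I+\tilde e\rangle+\langle I+\tilde e,e\rangle-\langle\tilde e,\tilde e\rangle.\tag{B.6}
$$

We claim that $\langle I,I\rangle=I\beta_iI\beta_{i'}+O_*(\delta^2)$. If $i\ne i'$, at most three weights differ from one, and $I_u=O_*(\delta)$. If $i=i'$, use $I_u-I_{u+l}=O_*(\delta^{3/2})$ for $|l|\le2$, together with
$$
2I_uI_{u+l}=I_u^2+I_{u+l}^2-(I_u-I_{u+l})^2.
$$
Summing within the day gives $\sum_uI_uI_{u+l}=\sum_uI_u^2+O_*(\delta^2)$. The claim follows because $\sum_l\{\varpi(l)-1\}=0$.

The estimators for window $u$ involve only the $\chi$'s in windows $u-1$ and $u$. Every pair with nonzero weight is therefore independent given $(X,\beta)$, and $\mathbb E^*\langle e,\tilde e\rangle=\langle\mathbb E^*e,\mathbb E^*\tilde e\rangle$. Since $\delta^2\le Cb\le C\tau$, (B.6) yields
$$
\hat P_{ii'}-I\beta_iI\beta_{i'}=O_*(\tau),\qquad\mathbb E^*\hat P_{ii'}-I\beta_iI\beta_{i'}=O_*(b).
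$$

At lag $k$, these errors form a conditionally $(k+1)$-dependent sequence in $i$. Their sum divided by $n$ is $O_*(b+\tau\sqrt{(k+1)/n})$. The choice (3.5) ensures $\tau/\sqrt n\le b$. In the same way, $\hat\beta-n^{-1}\sum_iI\beta_i=O_*(b)$.

The calculation leading to (B.5), applied to the true integrated betas, now gives
$$
\hat g_k=s_ng_k(A,G)+O_*\big(n^{-1/2}+k/n+b\sqrt{k+1}\big).
$$
Apply Lemma 3 at $(A,G)$ on the event $\{s_n\ge1/(2L_0)\}$, whose complement has probability $O(1/n)$. We obtain $\mathbb E|\hat\theta^{\rm ex}-\theta|\le C(n^{-1/2}+b)$, as required. ∎
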